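\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[title]{appendix}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\title{Statistical Independence and the Brockwell Transform---A Sharp Threshold at One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Brockwell transform $Z=(1-U)F(X-)+UF(X)$ standardizes a random variable $X$ whose distribution function $F$ may have jumps. We ask when $Z\ind Y$ implies $X\ind Y$ for every $Y$ that is conditionally independent of $U$ given $X$. For a positive $U$ independent of $X$ with $P(U\le1)>0$, \citet{wang} obtained this implication when the atoms of $X$ are well-ordered. We prove it for every $F$ whenever $U$ is independent of $X$ and $P(0<U\le1)\ge1/2$. The threshold is sharp: below $1/2$, every countable set that is not well-ordered is the set of atoms of a counterexample. For positive randomizers that may depend on $X$, we characterize, for each $\theta>0$, the $F$ for which $P(U\le1\mid X)\ge\theta$ guarantees the implication. For bounded randomizers satisfying Wang's assumptions, we characterize the $F$ for which it holds under every bounded reweighting.
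\end{abstract}

\section{Introduction}

Measures of dependence such as the distance correlation of \citet{szekely} come with moment conditions. A common way around them is to standardize each variable by its distribution function. When the distribution function $F$ of $X$ has jumps, these are filled with the help of an auxiliary variable $U$. This gives the Brockwell transform \citep{brockwell}, also called the distributional transform,
\[
Z=(1-U)F(X-)+UF(X).
\]
For testing purposes the transform must not hide dependence. In other words, we need
\begin{equation}\label{eq:imp}
Z\ind Y\ \Longrightarrow\ X\ind Y
\end{equation}
for all $Y$ that are conditionally independent of $U$ given $X$. The reverse implication always holds for such $Y$.

\citet{cai} used equivalences of this kind for continuous and for discrete variables, with $U$ uniform on $(0,1)$ and independent of $X$. For that choice of $U$, the quantile function recovers $X$ from $Z$ almost surely \citep[Proposition 2.1]{rusch}, so \eqref{eq:imp} holds for every $F$. See \citet{oertel} for a detailed treatment of this inversion and \citet{covington} for an extension to standard Borel spaces. The inversion works equally well for any $U$ with values in $(0,1]$. Once $U$ can leave this interval, however, $Z$ need not determine $X$.

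The only result we know in the latter situation is Theorem 4 of \citet{wang}. There $U$ is independent of $X$, its distribution function satisfies $H(0)=0<H(1)$, and \eqref{eq:imp} is asserted when the set of atoms of $X$ is well-ordered by $\le$.

We determine when this order condition is needed. If $P(0<U\le1)\ge1/2$, then both the order condition and the assumption $H(0)=0$ can be dropped. For each value of $H(1)$ in $(0,1/2)$, no weaker condition on the set of atoms alone is sufficient. For example, let
\begin{equation}\label{eq:ex}
P(N=1)=\tfrac14,\qquad P(N=n)=3\cdot2^{-n-1}\quad(n\ge2),\qquad X=-N,
\end{equation}
and let $U$ be uniform on $(0,3)$ and independent of $X$. Given either parity of $N$, the transform $Z$ is uniform on $(0,3/2)$. Thus $Z$ is independent of a nonconstant function of $X$. Below the threshold the masses of the atoms matter as well as their order, and we give two necessary and sufficient conditions that take both into account.

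We use the following notation. The law of $X$ is $\mu$, its set of atoms is $D$, and
\[
p_x=\mu(\{x\}),\qquad a_x=F(x-),\qquad\text{so that}\qquad Z=a_X+p_XU .
\]
A \emph{randomizer} is a stochastic kernel $\nu=(\nu_x)$ giving the law of $U$ given $X=x$. It is \emph{independent} if $\nu_x$ does not depend on $x$, and then $\nu$ also denotes the law of $U$ and $H$ its distribution function. The pair $(F,\nu)$ is \emph{faithful} if, on every probability space carrying such $(X,U)$, the implication \eqref{eq:imp} holds for every $Y$ conditionally independent of $U$ given $X$. Here $Y$ may take values in any measurable space.

\subsection{Roadmap and Sketches of Proofs}

Theorem~\ref{thm:half} establishes the threshold $1/2$. Theorem~\ref{thm:exact} gives an exact criterion on $F$ when the randomizer may depend on $X$. Theorem~\ref{thm:bdd} gives an exact criterion for bounded independent randomizers when $F$ may be reweighted. We then treat analytic densities, stability in total variation, and mutual and conditional independence.

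\begin{enumerate}
\item[\textbf{Step 1.}] Following \citet{wang}, we turn \eqref{eq:imp} into uniqueness for a homogeneous integral equation. Each atom $x$ has a cell $(F(x-),F(x)]$, and the non-atomic part of $\mu$ sends no mass into the cells. This leaves a countable linear system.
\item[\textbf{Step 2.}] If $P(0<U\le1)>1/2$, the system is diagonally dominant, and the classical argument for such matrices applies \citep[see][]{taussky}. In the case of equality, a nonzero solution would force the parts of $\nu$ inside and outside $(0,1]$ to have the same moments.
\item[\textbf{Step 3.}] Below $1/2$, we choose masses along a decreasing sequence of atoms so that the ranges of $Z$ at the even atoms and at the odd atoms tile the same interval.
\item[\textbf{Step 4.}] For a general $F$ and a positive $U$, the positive and negative parts of a solution must have comparable mass on every left half-line. Conversely, a monotone coupling turns any two such parts into a counterexample with a randomizer depending on $X$.
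\end{enumerate}

\section{Preliminary Lemmas}

The three lemmas of this section are proved in Appendices~\ref{app:1} to~\ref{app:3}. The first is a form of the classical quantile inversion. For $x\in D$, define the \emph{cell} $I_x=(a_x,a_x+p_x]$. The cells are disjoint and are ordered in the same way as the atoms. Put $I=\bigcup_{x\in D}I_x$ and $Q(v)=\inf\{x:F(x)\ge v\}$ for $0<v<1$.

\begin{lemma}\label{lem:quant}
There is a Borel set $G\subseteq\R\setminus D$ with $\mu(G\cup D)=1$ such that $F(x)\in(0,1)\setminus I$ and $Q(F(x))=x$ for all $x\in G$.
\end{lemma}

For $x\in D$, let $\kappa_x$ be the law of $Z$ given $X=x$, that is, the image of $\nu_x$ under $u\mapsto a_x+p_xu$. Then $\kappa_x(I_x)=\nu_x((0,1])$. If $\nu_y((0,\infty))=1$ for all $y\in D$, then also
\begin{equation}\label{eq:tri}
\kappa_y(I_x)=0\qquad\text{for all atoms }y>x .
\end{equation}
For a bounded Borel function $\phi$, let $T\phi$ be the signed measure $B\mapsto E[\phi(X)1_B(Z)]$. A \emph{weight} is a function $\sigma:D\to\R$, not identically zero, with $\sup_x|\sigma_x|/p_x<\infty$.

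Part (i) of the next lemma is Wang's reformulation, in scalar form and with its converse. The injectivity it requires is bounded completeness \citep{ls} of $X$ given $Z$.

\begin{lemma}\label{lem:ker}
\begin{enumerate}
\item[(i)] The pair $(F,\nu)$ is faithful if and only if $T\phi=0$ implies $\phi=0$ $\mu$-a.e. If it is not faithful, then \eqref{eq:imp} fails for a binary $Y$.
\item[(ii)] If $(F,\nu)$ is not faithful, then some weight $\sigma$ satisfies
\begin{equation}\label{eq:sys}
\sum_{y\in D}\sigma_y\kappa_y(B)=0\qquad\text{for all Borel }B\subseteq I .
\end{equation}
\item[(iii)] If some weight satisfies $\sum_y\sigma_y\kappa_y=0$ on all of $\R$, then $(F,\nu)$ is not faithful.
\end{enumerate}
\end{lemma}

Let $0<\theta\le1$. A weight $\sigma$ is \emph{$\theta$-balanced} if
\begin{equation}\label{eq:bal}
\Big|\sum_{x\le t}\sigma_x\Big|\le(1-2\theta)\sum_{x\le t}|\sigma_x|\qquad\text{for all }t\in\R .
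\end{equation}
Write $S^\pm(t)=\sum_{x\le t}\max(\pm\sigma_x,0)$. Then \eqref{eq:bal} is equivalent to
\begin{equation}\label{eq:bal2}
\theta S^+(t)\le(1-\theta)S^-(t)\quad\text{and}\quad\theta S^-(t)\le(1-\theta)S^+(t)\qquad\text{for all }t\in\R.
\end{equation}
The existence of balanced weights is controlled by the quantity
\begin{equation}\label{eq:gamma}
\gamma_r(F)=\inf_{A\subseteq D\text{ finite}}\ \sum_{x\in D\setminus A}p_x\,r^{\#\{y\in A:\ y>x\}},\qquad r>1 .
\end{equation}

\begin{lemma}\label{lem:bal}
\begin{enumerate}
\item[(i)] If $\sigma$ is a $\theta$-balanced weight, then $\theta<1/2$ and the set $\{x:\sigma_x\ne0\}$ has no least element.
\item[(ii)] For $0<\theta<1/2$,
\[
\gamma_{1/(2\theta)}(F)>0\ \Longrightarrow\ F\text{ has a $\theta$-balanced weight}\ \Longrightarrow\ \gamma_{(1-\theta)/\theta}(F)>0 .
\]
\end{enumerate}
\end{lemma}

\section{Main Results and their Corollaries}

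\begin{theorem}\label{thm:half}
For independent randomizers the following statements hold.
\begin{enumerate}
\item[(i)] If $\nu((0,1])\ge1/2$, then $(F,\nu)$ is faithful for every $F$.
\item[(ii)] If $H(0)=0<H(1)$ and $D$ is well-ordered by $\le$, then $(F,\nu)$ is faithful.
\item[(iii)] Let $0<\theta<1/2$ and let $\nu$ be uniform on $(0,1/\theta)$. Every countable set $D\subset\R$ that is not well-ordered by $\le$ is the set of atoms of some $F$ for which $(F,\nu)$ is not faithful.
\end{enumerate}
Hence, given a countable set $D$ and $\theta\in(0,1]$, all pairs with set of atoms $D$, $H(0)=0$ and $H(1)=\theta$ are faithful if and only if $\theta\ge1/2$ or $D$ is well-ordered by $\le$.
\end{theorem}

\begin{remark}
Part (ii) is the statement of Wang's theorem. We include a proof because the argument in \citet{wang} lists the atoms as one increasing sequence, which is impossible for a well-ordered set such as $\{-1/n:n\ge1\}\cup\{0\}$. Section 1.1 of that paper also announces \eqref{eq:imp} when the atoms form a decreasing sequence. Example \eqref{eq:ex} shows that this does not hold under $H(0)=0<H(1)$ alone.
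\end{remark}

\begin{proof}
(i) Suppose that $(F,\nu)$ is not faithful, and take a weight $\sigma$ satisfying \eqref{eq:sys}. Put $\theta=\nu((0,1])$. Let $\nu'$ and $\nu''$ be the restrictions of $\nu$ to $(0,1]$ and to its complement, and let $\kappa'_x$ and $\kappa''_x$ be their images under $u\mapsto a_x+p_xu$. Since $\kappa'_x$ is carried by $I_x$, equation \eqref{eq:sys} reads
\[
\sum_x\sigma_x\kappa'_x=-\sum_x\sigma_x\kappa''_x\big|_I .
\]
The cells are disjoint, so taking total variation measures gives
\begin{equation}\label{eq:dom}
\sum_x|\sigma_x|\kappa'_x\le\sum_x|\sigma_x|\kappa''_x .
\end{equation}
The two sides have masses $\theta\sum_x|\sigma_x|$ and $(1-\theta)\sum_x|\sigma_x|$. As $\theta\ge1/2$, we must have $\theta=1/2$, and \eqref{eq:dom} is an equality of measures.

Its left side is carried by $[0,1]$. Hence so is $\kappa''_x$ whenever $\sigma_x\ne0$, and $\nu''$ has bounded support. Now $\nu'$ and $\nu''$ are distinct measures with bounded support. By the Weierstrass theorem there is a least integer $k\ge0$ with $d_k=\int u^k\,d(\nu'-\nu'')\ne0$. Integrating $z^k$ against both sides of \eqref{eq:dom}, we obtain
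\[
0=\sum_x|\sigma_x|\int(a_x+p_xu)^k\,d(\nu'-\nu'')(u)=d_k\sum_x|\sigma_x|p_x^k\ne0,
\]
a contradiction.

(ii) Suppose that a weight $\sigma$ satisfies \eqref{eq:sys}, and let $x$ be the least atom with $\sigma_x\ne0$. Taking $B=I_x$ and using \eqref{eq:tri} gives $\sigma_xH(1)=0$, a contradiction.

(iii) Put $L=1/\theta>2$ and choose $x_1>x_2>\cdots$ in $D$. Fix $\rho\in(1,L-1)$, and set $b_n=\rho^{-n}$ for $n\ge0$ and
\[
m_1=\frac{b_0-b_1}{L},\qquad m_n=\frac{b_{n-2}-b_n}{L}\quad(n\ge2).
\]
For $n\ge1$ we have
\[
g_n:=b_n-b_{n+1}-m_{n+1}=\frac{b_{n+1}(\rho-1)(L-1-\rho)}{L}>0 .
\]
Define a finite measure $\lambda$ as follows. Give $x_n$ the mass $m_n$. On $(x_{n+1},x_n)$ place any measure of mass $g_n$ whose set of atoms is $D\cap(x_{n+1},x_n)$. Give the remaining points of $D$ summable positive masses. Let $\Lambda=\lambda(\R)$ and $\mu=\lambda/\Lambda$. The set of atoms of $\mu$ is $D$.

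Let $c$ be the $\lambda$-mass of the set of points lying below every $x_n$. Then
\[
\lambda((-\infty,x_n))=c+\sum_{j\ge n}(g_j+m_{j+1})=c+b_n .
\]
Thus $p_{x_n}\kappa_{x_n}$ has constant density $1/L$ on the interval $(c+B_n)/\Lambda$ and vanishes elsewhere, where $B_n=(b_n,b_n+Lm_n)$. Explicitly,
\[
B_1=(b_1,b_0),\qquad B_n=(b_n,b_{n-2})\quad(n\ge2).
\]
Up to endpoints, the $B_n$ with even $n$ partition $(0,1)$, and so do those with odd $n$. Therefore $\sum_n(-1)^np_{x_n}\kappa_{x_n}=0$, and Lemma~\ref{lem:ker}(iii) applies.
\end{proof}

When $D=\{x_n:n\ge1\}$, the last construction also works with $\rho=L-1$, in which case all $g_n$ vanish. It gives a law carried by $\{x_n\}$ whose masses are proportional to $(L-1)^{-n}$ for $n\ge2$. We call it the \emph{critical law} on $(x_n)$ with parameter $L$. Example \eqref{eq:ex} is the case $L=3$, $x_n=-n$.

Next we fix $F$. A randomizer, not necessarily independent, is \emph{$\theta$-admissible} if $\nu_x((0,\infty))=1$ and $\nu_x((0,1])\ge\theta$ for all $x\in D$. Each randomizer in Wang's theorem is $H(1)$-admissible.

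\begin{theorem}\label{thm:exact}
Let $F$ be any distribution function and let $0<\theta\le1$. Then $(F,\nu)$ is faithful for every $\theta$-admissible $\nu$ if and only if $F$ has no $\theta$-balanced weight. This holds for all $\theta\in(0,1]$ if and only if $\gamma_r(F)=0$ for all $r>1$.
\end{theorem}

\begin{proof}
The second assertion follows from the first and Lemma~\ref{lem:bal}.

Suppose that $\nu$ is $\theta$-admissible and $(F,\nu)$ is not faithful. Take a weight $\sigma$ satisfying \eqref{eq:sys}. Fix $t$, and let $B$ be the union of the cells $I_x$ with $x\le t$ and $\sigma_x>0$. By \eqref{eq:tri}, $\kappa_y(B)=0$ for $y>t$. For $y\le t$ we have $\kappa_y(B)\ge\kappa_y(I_y)\ge\theta$ if $\sigma_y>0$, and $\kappa_y(B)\le1-\kappa_y(I_y)\le1-\theta$ if $\sigma_y<0$. Hence
\[
0=\sum_y\sigma_y\kappa_y(B)\ge\theta S^+(t)-(1-\theta)S^-(t).
\]
The same argument applied to $-\sigma$ gives the other half of \eqref{eq:bal2}, so $\sigma$ is $\theta$-balanced.

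Conversely, let $\sigma$ be a $\theta$-balanced weight. We first arrange that $\sum_x\sigma_x=0$. Choose $t$ with $\sigma_t\ne0$. By Lemma~\ref{lem:bal}(i), $\theta<1/2$ and $\sigma$ is not identically zero below $t$. Replace $\sigma_t$ by $-\sum_{x<t}\sigma_x$, and replace $\sigma_x$ by $0$ for $x>t$. The result is a weight. It still satisfies \eqref{eq:bal}, because its partial sums vanish from $t$ onwards. We may thus assume that $S^+(\infty)=S^-(\infty)=m>0$.

For an atom $x$ at which $\sigma_x$ is nonzero and has sign $\varepsilon\in\{+,-\}$, define
\[
J_x=\big((1-\theta)S^\varepsilon(x-),\,(1-\theta)S^\varepsilon(x)\big],\qquad
M_x=\big(\theta S^\varepsilon(x-),\,\theta S^\varepsilon(x)\big].
\]
Their lengths are $|J_x|=(1-\theta)|\sigma_x|$ and $|M_x|=\theta|\sigma_x|$. Put $M_*=(\theta m,(1-\theta)m]$. For each sign, the intervals $J_x$ of that sign partition $(0,(1-\theta)m]$ up to a Lebesgue null set. So do the intervals $M_x$ of that sign together with $M_*$. Therefore
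\[
\kappa_x=\theta\,\delta_{F(x)}+\frac1{|\sigma_x|}\Big(\sum_{y:\ \sigma_x\sigma_y<0}|J_x\cap M_y|\,\delta_{F(y)}+|J_x\cap M_*|\,\delta_2\Big)
\]
is a probability measure. If $\sigma_x\sigma_y<0$ and $y<x$, then \eqref{eq:bal2} gives
\[
\theta S^{-\varepsilon}(y)\le(1-\theta)S^\varepsilon(y)\le(1-\theta)S^\varepsilon(x-),
\]
so $J_x\cap M_y$ is empty. Thus $\kappa_x$ is carried by $[F(x),\infty)$.

Let $\nu_x$ be the image of $\kappa_x$ under $z\mapsto(z-a_x)/p_x$, and put $\nu_x=\delta_1$ at all other real $x$. This randomizer is $\theta$-admissible. The measure $\sum_x\sigma_x\kappa_x$ is carried by the point $2$ and the distinct points $F(y)$ with $\sigma_y\ne0$. Its mass at $2$ is $|M_*|-|M_*|=0$. Its mass at $F(y)$ is
\[
\theta\sigma_y-\operatorname{sgn}(\sigma_y)\sum_{x:\ \sigma_x\sigma_y<0}|J_x\cap M_y|=\theta\sigma_y-\operatorname{sgn}(\sigma_y)|M_y|=0 .
\]
By Lemma~\ref{lem:ker}(iii), $(F,\nu)$ is not faithful.
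\end{proof}

In particular, fast decay of the masses is sufficient whatever the order of the atoms. For instance, Poisson masses may be placed on any enumeration of the rationals.

\begin{corollary}\label{cor:decay}
Let $0<\theta<1/2$ and $r=(1-\theta)/\theta$. Let $\tau_k$ be the total mass of the atoms that remain after the $k$ heaviest are removed. If $\liminf_k r^k\tau_k=0$, then $(F,\nu)$ is faithful for every $\theta$-admissible $\nu$. The weaker assumption $\sup_kr^k\tau_k<\infty$ is not sufficient, even for independent $\nu$.
\end{corollary}

\begin{proof}
Taking the $k$ heaviest atoms as $A$ in \eqref{eq:gamma} gives $\gamma_r(F)\le r^k\tau_k$. Now apply Lemma~\ref{lem:bal}(ii) and Theorem~\ref{thm:exact}. A critical law with $L=1/\theta$ proves the last claim.
\end{proof}

For bounded independent randomizers there is a more explicit criterion. A \emph{reweighting} of $F$ is a distribution function $\widetilde F$ whose law has a bounded density with respect to $\mu$. Examples are $F$ itself and the distribution function of $X$ given an event of positive probability.

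\begin{theorem}\label{thm:bdd}
Let $F$ be any distribution function.
\begin{enumerate}
\item[(i)] The pair $(\widetilde F,\nu)$ is faithful for every reweighting $\widetilde F$ and every independent $\nu$ with bounded support and $H(0)=0<H(1)$ if and only if
\[
\liminf_n p_{x_n}^{1/n}=0\quad\text{for every sequence }x_1>x_2>\cdots\text{ in }D .
\]
\item[(ii)] Let $\nu$ be independent and uniform on $(0,L)$, where $L>2$. Then $(\widetilde F,\nu)$ is faithful for every reweighting $\widetilde F$ if and only if $\liminf_n(L-1)^np_{x_n}=0$ for every such sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu$ be carried by $(0,L]$ with $L>1$ and $H(1)>0$. Let $u^*\in(0,1]$ be the largest point in the support of $\nu|_{(0,1]}$. Suppose that $(F,\nu)$ is not faithful, and take a weight $\sigma$ satisfying \eqref{eq:sys}.

Let $\sigma_x\ne0$ and $0<u<u^*$. The interval $B=(a_x+up_x,\,a_x+p_x]\subseteq I_x$ has $\kappa_x(B)>0$. By \eqref{eq:sys} and \eqref{eq:tri}, some $y<x$ has $\sigma_y\ne0$ and $\kappa_y(B)>0$. Then
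\[
a_y+Lp_y>a_x+up_x\ge a_y+p_y+up_x,
\]
so $(L-1)p_y>up_x$. Letting $u\uparrow u^*$, we see that a heaviest atom $y'$ in $\{y<x:\sigma_y\ne0\}$ satisfies $(L-1)p_{y'}\ge u^*p_x$. Iteration gives atoms $x_1>x_2>\cdots$ and a constant $c>0$ with
\begin{equation}\label{eq:chain}
p_{x_n}\ge c\,\big(u^*/(L-1)\big)^n\qquad(n\ge1).
\end{equation}
If faithfulness fails for a reweighting instead, apply this argument to the reweighting. Its masses are at most a constant times those of $F$, so \eqref{eq:chain} still holds. This proves sufficiency in (i), and also in (ii), where $u^*=1$.

For necessity, suppose that $\liminf_n(L-1)^np_{x_n}>0$ for some $L>2$ and some decreasing sequence of atoms. The critical law on $(x_n)$ with parameter $L$ is then a reweighting of $F$, and it is not faithful with the uniform randomizer on $(0,L)$. This proves (ii). It also proves (i), since $\liminf_np_{x_n}^{1/n}>0$ gives the same situation for large $L$.
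\end{proof}

\begin{remark}
The necessity parts of Theorems~\ref{thm:exact} and~\ref{thm:bdd} use dependent randomizers and reweightings, respectively, and these cannot be omitted. Let $X=-N$ with $P(N=n)=2^{-n}$ for $n\ge1$. The law \eqref{eq:ex} is a reweighting of this one, which therefore has a $1/3$-balanced weight. Nevertheless it is faithful with every independent positive $U$. Indeed, $Z=2^{-N}(1+U)$, and the usual Fourier argument for scale mixtures \citep{teicher} applies. If $T\phi=0$, then
\[
f(2^{-i\xi})\,E(1+U)^{i\xi}=0\quad(\xi\in\R),\qquad f(w)=\sum_{n\ge1}\phi(-n)2^{-n}w^n .
\]
The second factor is nonzero for small $\xi$, and $f$ is holomorphic for $|w|<2$. Hence $f=0$, and $\phi=0$ $\mu$-a.e.
\end{remark}

We do not classify all individual pairs $(F,H)$. However, many standard randomizers need no condition on $F$, however small $H(1)$ is. The next result covers all gamma, Weibull, lognormal, half-normal and half-Cauchy laws.

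\begin{proposition}\label{prop:an}
Let $\nu$ be an independent randomizer carried by $(0,\infty)$ with density $h$. Suppose that, for some $\delta\in(0,\pi/2)$, $h$ extends holomorphically to the sector $\Sigma=\{w\ne0:|\arg w|<\delta\}$ and satisfies $|wh(w)|\le C$ there. Then $(F,\nu)$ is faithful for every $F$.
\end{proposition}

\begin{proof}
Suppose that a weight $\sigma$ satisfies \eqref{eq:sys}. For $t\in D$ and $z\in a_t+\Sigma$, put
\[
f_t(z)=\sum_{x\le t}\frac{\sigma_x}{p_x}\,h\Big(\frac{z-a_x}{p_x}\Big).
\]
Each argument lies in $\Sigma$, and each term is bounded in modulus by $C|\sigma_x|/\operatorname{Re}(z-a_t)$. So $f_t$ is holomorphic. By \eqref{eq:tri}, it is the density of $\sum_x\sigma_x\kappa_x$ on $I_t$. It therefore vanishes on $I_t$, and hence identically.

Fix $t$ with $\sigma_t\ne0$ and a real $z>a_t$. The part of $f_t(z)$ coming from $x<t$ is either an empty sum or a limit of values $f_s(z)$ with $s\in D$, $s<t$. In both cases it is zero. Hence $h((z-a_t)/p_t)=0$ for all $z>a_t$, which is impossible for a density.
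\end{proof}

Above the threshold, \eqref{eq:imp} has a quantitative form. Let $\Delta(V,Y)$ be the total variation norm of $P_{V,Y}-P_V\otimes P_Y$.

\begin{proposition}\label{prop:tv}
Suppose that $\nu_x((0,1])\ge\theta>1/2$ for all $x\in D$, and let $Y$ be conditionally independent of $U$ given $X$. Then
\[
(2\theta-1)\,\Delta(X,Y)\le\Delta(Z,Y)\le\Delta(X,Y).
\]
The constant $2\theta-1$ is best possible, even for independent randomizers.
\end{proposition}

\begin{proof}
Put $\eta=P_{X,Y}-P_X\otimes P_Y$. By conditional independence, $P_{Z,Y}-P_Z\otimes P_Y$ is obtained by applying a stochastic kernel to the first coordinate of $\eta$. This gives the upper bound.

Define $R(z)=x$ on $I_x$, $R(z)=Q(z)$ on $(0,1)\setminus I$, and $R(z)=0$ elsewhere. By Lemma~\ref{lem:quant}, for $\mu$-almost every $x$ the law of $R(Z)$ given $X=x$ is $\theta\delta_x$ plus a nonnegative measure of mass $1-\theta$. Thus $P_{R(Z),Y}-P_{R(Z)}\otimes P_Y=\theta\eta+\eta'$ with $\|\eta'\|\le(1-\theta)\|\eta\|$, and
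\[
\Delta(Z,Y)\ge\Delta(R(Z),Y)\ge(2\theta-1)\|\eta\| .
\]

For sharpness, let $X$ be uniform on $\{1,\dots,n\}$ with $n$ even, let $Y=(-1)^X$, and let $U$ be independent and uniform on $(0,L)$ with $L=1/\theta<2$. Then $\Delta(X,Y)=1$, while
\[
\Delta(Z,Y)=\frac1{nL}\int_\R\Big|\sum_{j=1}^n(-1)^j1_{(j-1,\,j-1+L)}(z)\Big|\,dz=\frac{nL-2(n-1)(L-1)}{nL},
\]
which tends to $2\theta-1$.
\end{proof}

Finally we pass to several variables, replacing one coordinate at a time as in \citet{wang}.

\begin{corollary}\label{cor:multi}
Let $X_1,\dots,X_d$ be real random variables and let $W$ be a random element. Let $U_1,\dots,U_d$ and $(X_1,\dots,X_d,W)$ be mutually independent, with $P(0<U_i\le1)\ge1/2$ for each $i$.
\begin{enumerate}
\item[(i)] The $X_i$ are mutually independent if and only if their marginal Brockwell transforms $Z_i$ are.
\item[(ii)] Let $F_i(\cdot\mid w)$ be the conditional distribution function of $X_i$ given $W=w$. The $X_i$ are conditionally independent given $W$ if and only if the variables
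\[
(1-U_i)F_i(X_i-\mid W)+U_iF_i(X_i\mid W),\qquad i=1,\dots,d,
\]
are conditionally independent given $W$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) If the $X_i$ are independent, so are the pairs $(X_i,U_i)$, and hence the $Z_i$. Conversely, suppose that $X_1,\dots,X_{i-1},Z_i,\dots,Z_d$ are independent. Let $Y$ consist of these variables without $Z_i$. Then $U_i\ind(X_i,Y)$ and $Z_i\ind Y$, so $X_i\ind Y$ by Theorem~\ref{thm:half}(i). The coordinates of $Y$ are independent, so $Z_i$ may be replaced by $X_i$ in the list. Do this for $i=1,\dots,d$.

(ii) Take a regular conditional law $P_w$ of $(X_1,\dots,X_d)$ given $W=w$, with marginal distribution functions $F_i(\cdot\mid w)$. These are right-continuous in $x$ and measurable in $w$, so they and their left limits are jointly measurable. Given $W=w$, the displayed variables have the joint law of the marginal Brockwell transforms under $P_w$. By (i), this law is a product if and only if $P_w$ is.
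\end{proof}

\begin{appendices}

\section{Proof of Lemma~\ref{lem:quant}}\label{app:1}

\begin{proof}
Let $G=\{x\notin D:0<F(x)<1,\ Q(F(x))=x\}$, a Borel set. For $0<v<1$ we have $F(Q(v)-)\le v\le F(Q(v))$. So if $Q(v)\notin D$, then $F(Q(v))=v$ and $Q(v)\in G$. Since $Q$ maps Lebesgue measure on $(0,1)$ to $\mu$, we get $\mu(G\cup D)=1$. Finally, $Q=y$ on $I_y\cap(0,1)$ for each $y\in D$. For $x\in G$ we have $Q(F(x))=x\notin D$, and so $F(x)\notin I$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ker}}\label{app:2}

\begin{proof}
(i) Given $Y$ and a measurable set $A$, choose a bounded Borel $\phi$ with $\phi(X)=P(Y\in A\mid X)-P(Y\in A)$. By conditional independence,
\[
T\phi(B)=P(Z\in B,\,Y\in A)-P(Z\in B)P(Y\in A).
\]
If $Z\ind Y$ and $T$ is injective, then $\phi=0$ $\mu$-a.e. for every $A$, so $X\ind Y$.

Conversely, suppose that $T\phi=0$, where $|\phi|\le1$ and $\phi$ is not $\mu$-a.e. zero. On an extension of the probability space, take $Y\in\{0,1\}$ with $P(Y=1\mid X,U)=(1+\phi(X))/2$. Then $Y$ is conditionally independent of $U$ given $X$, and $P(Z\in B,\,Y=1)=P(Z\in B)/2$ for all $B$. Hence $Z\ind Y$ and $P(Y=1)=1/2$. But $P(Y=1\mid X)$ is not almost surely $1/2$, so \eqref{eq:imp} fails.

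(ii) By (i), take $\phi$ with $T\phi=0$ that is not $\mu$-a.e. zero, and put $\sigma_x=\phi(x)p_x$. By Lemma~\ref{lem:quant},
\[
0=T\phi(B)=\sum_{x\in D}\sigma_x\kappa_x(B)+\int_G\phi(x)1_B(F(x))\,\mu(dx).
\]
The integral vanishes for $B\subseteq I$, which gives \eqref{eq:sys}. If $\sigma$ were identically zero, then $\int_G\phi\cdot(g\circ F)\,d\mu=0$ for all bounded Borel $g$. Taking $g=\phi\circ Q$ on $(0,1)$ would give $\int_G\phi^2\,d\mu=0$, and hence $\phi=0$ $\mu$-a.e. So $\sigma$ is a weight.

(iii) Apply (i) with $\phi(x)=\sigma_x/p_x$ on $D$ and $\phi=0$ elsewhere.
\end{proof}

\section{Proof of Lemma~\ref{lem:bal}}\label{app:3}

\begin{proof}
(i) If $\theta\ge1/2$, then \eqref{eq:bal} forces the function $t\mapsto\sum_{x\le t}\sigma_x$ to vanish, and so all its jumps $\sigma_t$ vanish. If $t$ were the least atom with $\sigma_t\ne0$, then \eqref{eq:bal} would give $|\sigma_t|\le(1-2\theta)|\sigma_t|$. Both conclusions are impossible.

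(ii) We start with the second implication. Let $r=(1-\theta)/\theta$, and scale a $\theta$-balanced weight so that $|\sigma_x|\le p_x$. Put $S=S^++S^-$. If $\sigma_t\ge0$, then \eqref{eq:bal2} and its left limit give
\[
S^+(t)\le rS^-(t)=rS^-(t-),\qquad S^-(t)=S^-(t-)\le rS^+(t-).
\]
The case $\sigma_t<0$ is symmetric, so $S(t)\le rS(t-)$ at every atom $t$.

Let $A=\{t_1<\dots<t_k\}\subseteq D$. Put $t_0=-\infty$, $t_{k+1}=\infty$ and $q_j=\mu(D\cap(t_j,t_{j+1}))$. Then $S(t_{j+1}-)\le S(t_j)+q_j$. Using the two inequalities alternately, we obtain
\[
S(\infty)\le\sum_{j=0}^kr^{k-j}q_j=\sum_{x\in D\setminus A}p_x\,r^{\#\{y\in A:\ y>x\}}.
\]
Hence $\gamma_r(F)\ge S(\infty)>0$.

For the first implication, let $r=1/(2\theta)$ and suppose that $\gamma_r(F)>0$. Fix a finite set $E=\{e_1<\dots<e_k\}\subseteq D$. Starting from $w_0=\mu(D\setminus E)$ and $v_0=0$, define
\[
s_j=\min\{p_{e_j},(r-1)w_{j-1}\},\qquad w_j=w_{j-1}+s_j,\qquad v_j=v_{j-1}+\sigma^E_{e_j},
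\]
where $\sigma^E_{e_j}=-s_j$ if $v_{j-1}>0$ and $\sigma^E_{e_j}=s_j$ otherwise. Put $\sigma^E=0$ off $E$. We have $|v_j|\le\max(|v_{j-1}|,s_j)$ and $s_j\le(1-1/r)w_j=(1-2\theta)w_j$. By induction, $|v_j|\le(1-2\theta)w_j$, that is,
\begin{equation}\label{eq:approx}
\Big|\sum_{x\le t}\sigma^E_x\Big|\le(1-2\theta)\Big(\mu(D\setminus E)+\sum_{x\le t}|\sigma^E_x|\Big)\qquad(t\in\R).
\end{equation}
Let $A=\{e_j:s_j<p_{e_j}\}$. Then $w_j=rw_{j-1}$ if $e_j\in A$, and $w_j=w_{j-1}+p_{e_j}$ otherwise. Therefore
\begin{equation}\label{eq:mass}
\begin{aligned}
\mu(D\setminus E)+\sum_x|\sigma^E_x|=w_k&=r^{\#A}\mu(D\setminus E)+\sum_{x\in E\setminus A}p_x\,r^{\#\{y\in A:\ y>x\}}\\
&\ge\gamma_r(F).
\end{aligned}
\end{equation}
Now let $E$ run through finite sets increasing to $D$. Since $|\sigma^E_x|\le p_x$, a subsequence of $\sigma^E$ converges pointwise, and hence in $\ell^1(D)$, to some $\sigma$ with $|\sigma_x|\le p_x$. By \eqref{eq:mass}, $\sigma$ is not identically zero. By \eqref{eq:approx}, it satisfies \eqref{eq:bal}.
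\end{proof}

\end{appendices}

\end{document}
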